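# A Short Proof of the Station Selection Equilibrium for Two Competing Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Huang and Zhang studied a game in which two charging stations on a line set prices, and plug-in electric vehicles (PEVs) then choose between them. Their main result is that, when total capacity exceeds total demand, the selection game has a unique equilibrium of one of five types. We prove this result for all five types and all capacity scenarios at once, using the intermediate value theorem and one chain of inequalities. The proof finds every equilibrium, and so fixes the exact meaning of uniqueness. The station loads are always unique, and the strategies are unique up to rearranging indifferent PEVs. We also give a short proof of their conditional theorem on pricing equilibria. It holds as stated on the full price range, but its existence claim needs an extra hypothesis on a subinterval.

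## I. Introduction

A driver choosing a charging station weighs the price, the distance and the queue. The queue depends on the choices of other drivers, so a station must solve a game among the drivers before it can predict its sales.

Yuan, Huang and Zhang [1] modeled this market as a two-stage game with two stations on a road. The stations set prices in Stage I, and the PEVs select stations in Stage II. Their main result (Theorems 1–5 and Table I of [1]) solves Stage II when total capacity exceeds total demand. It distinguishes five equilibrium types and nine capacity scenarios. Three separate proofs treat the first scenario, and the other scenarios are left to analogy.

We address two questions:

- Can one argument produce all five types in every scenario?
- In exactly what sense is the equilibrium unique?

Our answer describes every strategy profile, however mixed or disconnected, by its *cut*. This is the point at which the road would be divided if all customers of station 1 were moved to the left end. Unless one station dominates, there is a cut $z^*$ at which the PEV located at $z^*$ is indifferent. Under a smaller cut, everyone to the left of $z^*$ would strictly prefer station 1, and these PEVs alone would bring the cut up to $z^*$. A larger cut fails in the same way.

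The contributions are the following.

- *One Proof for All Cases:* Assuming only that total capacity exceeds total demand, we obtain the five types with the thresholds and mixing probabilities of [1]. The proof has no case distinction by capacity.
- *The Full Equilibrium Set:* We prove uniqueness of the loads among all measurable mixed profiles. In the two mixed types the strategies are not literally unique, and we list them all.
- *Pricing Equilibrium:* We reprove Theorem 6 of [1] under its conditions on the best responses. For existence on a price subinterval we add a hypothesis, and show that the claim is false without one.

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat the two stages, and Section VI concludes. The proofs are in the appendices. We do not revisit the search algorithm of [1].

## II. Related Work

### A. Hotelling models with waiting costs

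The indifferent customer goes back to Hotelling [2], and Kohlberg [3] added waiting costs. Peters, Schröder and Vermeulen [4] showed that this model has a unique equilibrium assignment of consecutive intervals to firms; we follow the account in [5, Sec. 2]. That account has fixed prices and linear waiting costs. Its indifference equation already allows the boundary to lie outside the segment between the firms. Our equation (6) is that equation with prices and queueing delays.

### B. General congestion models

Existence in large congestion games is usually obtained from a convex potential [6] or a fixed point theorem [7]. Crippa, Jimenez and Pratelli [8] treated any number of facilities in $\mathbb R^d$ by optimal transport. Their waiting times are finite, and their partitions are described by strict preferences up to null sets. In the present model, waiting times can be infinite and a whole interval of PEVs can be indifferent.

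Our uniqueness step uses a known principle: a facility that becomes less crowded cannot lose customers to one that becomes more crowded. It appears in [8, Lemma 3.6]. Related uniqueness results are due to Milchtaich [9] and to Bhattacharya and Makiranta [10].

### C. Summary

Neither the indifference equation nor the comparison principle is new. The simplification comes from applying both to the cut of an arbitrary profile.

1. Compared with [1], one root replaces three, and one identity replaces the deviation checks by location. The argument also supplies the parts omitted there, namely uniqueness against mixed profiles and the other eight scenarios.
2. Compared with the general theory, Stage II needs no potential, transport duality or fixed point theorem. The equation that proves existence also gives the thresholds and the strategies.

## III. Problem Formulation and Game Model

We use the model of [1]. The road is $[-L,L]$, with stations at $-L<x_1<x_2<L$. PEVs arrive at rate $\lambda>0$ per unit length, and each needs energy $d>0$. Station $i$ has $k_i\ge1$ ports, and its service time has mean $1/\mu_i>0$ and finite variance $\sigma_i^2$. As in [1], we assume throughout that

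$$k_1\mu_1+k_2\mu_2>2L\lambda. \tag{1}$$

### A. Station selection in Stage II

Suppose that station $i$ serves a total road length $y$, called its *load*, and put $\rho=\lambda y/\mu_i$. For $\rho<k_i$, the model takes the waiting time to be the $M/G/k$ approximation

$$q_i(y)=\frac{\lambda y\,(\sigma_i^2+\mu_i^{-2})\,\rho^{k_i-1}}{2(k_i-1)!\,(k_i-\rho)^2\left[\sum_{m=0}^{k_i-1}\frac{\rho^m}{m!}+\frac{\rho^{k_i}}{(k_i-1)!\,(k_i-\rho)}\right]}. \tag{2}$$

For $\rho\ge k_i$ the station is overloaded, and $q_i(y)=+\infty$.

A *profile* is a measurable function $\omega:[-L,L]\to[0,1]$, where $\omega(x)$ is the probability that a PEV at $x$ selects station 1. Its *cut* is

$$z=-L+\int_{-L}^{L}\omega(x)\,dx\ \in[-L,L],$$

so the two loads are $y_1=L+z$ and $y_2=L-z$. Given prices $p_1,p_2$ and weights $k_l,k_q,k_p>0$, a PEV at $x$ that selects station $i$ receives

$$U_i(x,z)=-k_l|x-x_i|-k_q\,q_i(y_i)-k_p d\,p_i.$$

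A single PEV does not affect the loads.

**Definition 1.** A profile $\omega$ with cut $z$ is a *Nash equilibrium* (NE) if $\omega(x)=1$ wherever $U_1(x,z)>U_2(x,z)$, and $\omega(x)=0$ wherever $U_1(x,z)<U_2(x,z)$.

### B. Pricing in Stage I

Station $i$ chooses $p_i\in[p_{\min},p_{\max}]$ and earns

$$Q_i=(p_i-c_i)\,\lambda d\,y_i-\check c_i.$$

Here $y_i$ is its equilibrium load, $c_i\le p_{\min}$ is its unit cost, and $\check c_i$ is its fixed cost.

As in [1], the best response $\mathcal B_i(p_j)$, $j\ne i$, is a function that selects a maximizer of $Q_i$. A *pricing equilibrium* is a pair with $p_1=\mathcal B_1(p_2)$ and $p_2=\mathcal B_2(p_1)$.

## IV. Station Selection Game in Stage II

Write $\Delta p=p_1-p_2$. The distance advantage of station 1 is

$$g(x)=|x-x_2|-|x-x_1|=\begin{cases}x_2-x_1,&x\le x_1,\\ x_1+x_2-2x,&x_1\le x\le x_2,\\ x_1-x_2,&x\ge x_2.\end{cases} \tag{3}$$

Define

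$$T(x,z)=\frac{k_l\,g(x)+k_q\,[\,q_2(L-z)-q_1(L+z)\,]}{k_p d}, \tag{4}$$

so that

$$U_1(x,z)-U_2(x,z)=k_p d\,[\,T(x,z)-\Delta p\,]. \tag{5}$$

The cuts that overload neither station form the interval

$$Z=[-L,L]\cap\left(L-\frac{k_2\mu_2}{\lambda},\ \frac{k_1\mu_1}{\lambda}-L\right).$$

**Lemma 1.** *Under (1), $T:[-L,L]^2\to[-\infty,+\infty]$ is well defined, continuous, and nonincreasing in each variable. It is finite exactly when $z\in Z$, and is strictly decreasing in $z$ there.*

Appendix A proves Lemma 1.

### A. The five equilibrium types

Put $\Phi(z)=T(z,z)$. The four thresholds of [1] are four values of this one function:

$$\theta_2^L=\Phi(L),\qquad\theta_1^L=\Phi(x_2),\qquad\theta_1^R=\Phi(x_1),\qquad\theta_2^R=\Phi(-L).$$

We allow them to be infinite, which lets one statement cover every capacity scenario.

**Theorem 1.** *Assume (1), and fix any prices. An NE exists, and all NEs have the same cut $z^*$. It equals $L$ if $\Delta p<\theta_2^L$, and $-L$ if $\Delta p>\theta_2^R$. Otherwise it is the unique root of*

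$$\Phi(z)=\Delta p. \tag{6}$$

*The profile in the applicable row of Table I is an NE. Moreover:*

1. *In types (a), (d) and (e), every NE equals this profile almost everywhere.*
2. *In types (b) and (c), the NEs are exactly the profiles obtained from it by changing $\omega$ on $[-L,x_1]$ and $[x_2,L]$, respectively, while preserving its integral.*
3. *In every type, it is the only NE that is constant on each of $[-L,x_1)$ and $(x_2,L]$, up to the choice at one location.*

**Table I.** The five types, labeled as in Fig. 3 of [1].

| Type | Price difference | Cut | Profile |
|---|---|---|---|
| (d) | $\Delta p\le\theta_2^L$ | $z^*=L$ | $\omega\equiv1$ |
| (c) | $\theta_2^L<\Delta p\le\theta_1^L$ | $x_2\le z^*<L$ | $1$ on $[-L,x_2]$, and $\omega_1=\frac{z^*-x_2}{L-x_2}$ on $(x_2,L]$ |
| (a) | $\theta_1^L<\Delta p<\theta_1^R$ | $x_1<z^*<x_2$ | $1$ on $[-L,z^*)$, and $0$ on $[z^*,L]$ |
| (b) | $\theta_1^R\le\Delta p<\theta_2^R$ | $-L<z^*\le x_1$ | $\omega_1=\frac{L+z^*}{L+x_1}$ on $[-L,x_1)$, and $0$ on $[x_1,L]$ |
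| (e) | $\theta_2^R\le\Delta p$ | $z^*=-L$ | $\omega\equiv0$ |

Appendix B proves Theorem 1.

To compare with [1], write (6) as

$$k_p d\,\Delta p-k_l\,g(z)+k_q\,[\,q_1(L+z)-q_2(L-z)\,]=0$$

and insert the three branches of (3).

- In type (a), this is equation (5) of [1].
- In type (b), substituting $z=(L+x_1)\omega_1-L$ gives equation (7) of [1].
- In type (c), substituting $z=x_2+(L-x_2)\omega_1$ gives equation (9) of [1], up to sign.

Each resulting expression is strictly monotone where finite, so it has no other root. Thus Theorem 1 contains Theorems 1–3 of [1].

Part 3 is the sense in which the mixed equilibria of [1] are unique, and its constancy requirement cannot be dropped. When $0<\omega_1<1$, part 2 shows that the pure profile which sends exactly $[-L,z^*)$ to station 1 is a second NE.

### B. The capacity scenarios

In the terminology of [1], station 1 is LOW, MIDDLE, HIGH or FULL according as $k_1\mu_1/\lambda$ exceeds none, one, two or all of the numbers $L+x_1$, $L+x_2$, $2L$. For station 2, one compares $k_2\mu_2/\lambda$ with $L-x_2$, $L-x_1$, $2L$.

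**Corollary 1.** *Assume (1). As $\Delta p$ ranges over $\mathbb R$, the cut $z^*$ ranges over exactly $Z$. Consequently:*

- *Type (a) occurs if and only if neither station is LOW.*
- *Type (c) occurs if and only if station 1 is HIGH or FULL. The same holds for type (b) and station 2.*
- *Type (d) occurs if and only if station 1 is FULL. The same holds for type (e) and station 2.*

*The mixing probabilities satisfy*

$$\omega_1>\frac{2L\lambda-k_2\mu_2}{(L+x_1)\lambda}\ \text{ in type (b)},\qquad \omega_1<\frac{k_1\mu_1-(L+x_2)\lambda}{(L-x_2)\lambda}\ \text{ in type (c)}.$$

Appendix C proves Corollary 1.

Together with Theorem 1, this gives Theorems 4 and 5 and Table I of [1]. It also covers LOW-HIGH, which is not among the nine scenarios listed there. Two strict bounds in Theorem 4 of [1] become equalities at the thresholds: $\omega_1=1$ at $\Delta p=\theta_1^R$, and $\omega_1=0$ at $\Delta p=\theta_1^L$.

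## V. Pricing Game in Stage I

By Theorem 1, the profits do not depend on which NE the PEVs play. The cut $z^*$ is monotone in $\Delta p$ and its range is an interval, so it is continuous. Hence best responses exist.

Let $p_{\min}\le a<b\le p_{\max}$. Theorem 6 of [1] uses three conditions:

- **C1.** $\mathcal B_1$ and $\mathcal B_2$ are nondecreasing on $[a,b]$.
- **C2.** For some $i$ and $j\ne i$, $\mathcal B_i(\mathcal B_j(a))\ge a$ and $\mathcal B_i(\mathcal B_j(b))\le b$.
- **C3.** $\mathcal B_1(p)-p$ and $\mathcal B_2(p)-p$ are strictly decreasing on $[a,b]$.

**Theorem 2.** *Assume (1) and C1.*

1. *If C2 holds, and $\mathcal B_i$ is also nondecreasing on $J=[\mathcal B_j(a),\mathcal B_j(b)]$, then a pricing equilibrium exists with $p_i\in[a,b]$ and $p_j\in J$.*
2. *If C3 holds, then at most one pricing equilibrium lies in $[a,b]^2$.*

Appendix D proves Theorem 2. Its existence part is Tarski's classical argument [11], written out in full.

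If $J\subseteq[a,b]$, the added monotonicity follows from C1, and we recover Theorem 6 of [1] exactly. This inclusion is automatic for $[a,b]=[p_{\min},p_{\max}]$, the case that [1] goes on to use. For an arbitrary subinterval, [1] asserts that C1 and C2 alone give an equilibrium in $[a,b]^2$. Appendix E shows that this assertion is false.

## VI. Conclusion

When total capacity exceeds total demand, one monotone function $\Phi$ determines the selection equilibria of the two-station model. The five types correspond to the positions of the cut relative to $-L$, $x_1$, $x_2$ and $L$. The capacity scenarios record where $\Phi$ is finite. The pricing theorem still rests on assumptions about best responses, and we have not derived these from the model parameters.

## Appendix A: Proof of Lemma 1

For $0<\rho<k_i$, substituting $\lambda y=\mu_i\rho$ in (2) gives

$$\frac{\mu_i(\sigma_i^2+\mu_i^{-2})}{2\,q_i(y)}=(k_i-\rho)+(k_i-\rho)^2\sum_{m=0}^{k_i-1}\frac{(k_i-1)!}{m!\,\rho^{\,k_i-m}}.$$

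Every term on the right is positive, continuous and strictly decreasing in $\rho$. The right side tends to $+\infty$ as $\rho\to0$, and to $0$ as $\rho\to k_i$. Hence $q_i$ is continuous as a map into $[0,+\infty]$, starts at $q_i(0)=0$, and increases strictly until it becomes infinite at $y=k_i\mu_i/\lambda$.

By (1), $q_1(L+z)$ and $q_2(L-z)$ are never both infinite. Both are finite exactly when $z\in Z$. By (3), $g$ is continuous and nonincreasing. The lemma now follows from (4). ∎

## Appendix B: Proof of Theorem 1

By Lemma 1, $\theta_2^L=T(L,L)$ is the minimum of $T$, and $\theta_2^R=T(-L,-L)$ is its maximum. If $\Delta p<\theta_2^L$, then (5) is positive for all $x$ and $z$, so $\omega\equiv1$ is the only NE. Likewise, if $\Delta p>\theta_2^R$, then $\omega\equiv0$ is the only NE. Assume from now on that $\theta_2^L\le\Delta p\le\theta_2^R$.

### A. Every equilibrium has the same cut

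The function $\Phi$ is continuous, nonincreasing, and strictly decreasing where finite. By the intermediate value theorem, (6) has a root $z^*$, and this root is unique.

Suppose that an NE $\omega$ has cut $z<z^*$. Since $T(z^*,z^*)$ is finite, Lemma 1 gives, for every $x\le z^*$,

$$T(x,z)\ \ge\ T(z^*,z)\ >\ T(z^*,z^*)=\Delta p.$$

By (5), $\omega=1$ on $[-L,z^*]$. Hence $z\ge z^*$, a contradiction. If $z>z^*$, the reversed inequalities give $\omega=0$ on $[z^*,L]$, so $z\le z^*$, again a contradiction.

### B. The equilibria with this cut

Substituting $\Delta p=T(z^*,z^*)$ in (5) gives

$$U_1(x,z^*)-U_2(x,z^*)=k_l\,[\,g(x)-g(z^*)\,].$$

Let $I=\{x\in[-L,L]:g(x)=g(z^*)\}$. Since $g$ is nonincreasing, the NEs are exactly the profiles with cut $z^*$ that equal $1$ to the left of $I$ and $0$ to the right of $I$. We read off $I$ from (3).

- If $x_1<z^*<x_2$, then $I=\{z^*\}$, and the cut condition holds automatically.
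- If $z^*\le x_1$, then $I=[-L,x_1]$, and the cut condition says that $\omega$ has mean $\frac{L+z^*}{L+x_1}$ on $I$.
- If $z^*\ge x_2$, then $I=[x_2,L]$, and the cut condition says that $\omega$ has mean $\frac{z^*-x_2}{L-x_2}$ on $I$.

These means lie in $[0,1]$. At $z^*=-L$ the mean is $0$, and at $z^*=L$ it is $1$, which determines $\omega$ almost everywhere. This proves that the profiles of Table I are NEs, and it proves parts 1–3.

Finally, $z^*-t$ has the same sign as $\Phi(t)-\Delta p$ for every $t\in[-L,L]$. Taking $t=-L,x_1,x_2,L$ matches the cuts in Table I with the price ranges. ∎

## Appendix C: Proof of Corollary 1

Every $z\in Z$ is the equilibrium cut for $\Delta p=\Phi(z)$. Conversely, a root of (6) lies in $Z$ because $\Phi$ is finite there. If $\Delta p<\Phi(L)$, then $q_1(2L)<\infty$, so $z^*=L\in Z$. The case $\Delta p>\Phi(-L)$ is symmetric.

Put $u=L-k_2\mu_2/\lambda<L$ and $v=k_1\mu_1/\lambda-L>-L$. By (1), $u<v$. A nonempty interval with endpoints $s\le t$ therefore meets $(u,v)$ if and only if $s<v$ and $t>u$. Applying this to the five ranges of cuts in Table I gives the stated criteria. Substituting $u<z^*<v$ in the formulas for $\omega_1$ gives the two bounds. ∎

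## Appendix D: Proof of Theorem 2

*Existence.* The function $F=\mathcal B_i\circ\mathcal B_j$ is nondecreasing on $[a,b]$, and by C2 it maps $[a,b]$ into itself. The set $S=\{p\in[a,b]:p\le F(p)\}$ contains $a$; let $s=\sup S$.

Every $p\in S$ satisfies $p\le F(p)\le F(s)$, so $s\le F(s)$. Then $F(s)\le F(F(s))$, so $F(s)\in S$ and $F(s)\le s$. Thus $F(s)=s$, and $p_i=s$, $p_j=\mathcal B_j(s)\in J$ is a pricing equilibrium.

*Uniqueness.* Either price of an equilibrium determines the other. By C1, two distinct equilibria in $[a,b]^2$ can therefore be labeled so that $p_1<p_1'$ and $p_2<p_2'$. Applying C3 to each station gives

$$p_1'-p_2'<p_1-p_2\qquad\text{and}\qquad p_2'-p_1'<p_2-p_1.$$

Adding these yields $0<0$, a contradiction. ∎

## Appendix E: A Counterexample on a Price Subinterval

Take $x_1=-x_2$ and identical service parameters satisfying (1). Then $\Phi$ is smooth near $0$, with $\Phi(0)=0$ and $\Phi'(0)\le-2k_l/(k_pd)<0$. So $z^*$ is a smooth function of $\Delta p$ near $0$, with some slope $-r<0$ at $0$.

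Choose $c_1=0$ and $c_2=p_{\min}>L/r$. At $p_1=p_2=p_{\min}$,

$$\frac{\partial Q_1}{\partial p_1}=\lambda d\,(L-r\,p_{\min})<0,\qquad\frac{\partial Q_2}{\partial p_2}=\lambda d\,L>0.$$

If $p_{\max}>p_{\min}$ is close enough to $p_{\min}$, these signs persist on the whole price square. Then $\mathcal B_1\equiv p_{\min}$ and $\mathcal B_2\equiv p_{\max}$.

For $a=p_{\min}<b<p_{\max}$, conditions C1–C3 all hold, with $i=1$ in C2. However, the only pricing equilibrium is $(p_{\min},p_{\max})$, which lies outside $[a,b]^2$.
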